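# Does the Metropolis Algorithm Still Lose When There Are Many Cliffs?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Doerr, El Ghazi El Houssaini, Rajabi, and Witt showed that the Metropolis algorithm (MA) loses to the elitist (1+1) EA on most Cliff functions. We ask what remains of this verdict when the objective is a sum of $k$ independent cliffs. For cliffs of constant size, we determine the optimal runtime exponents of the MA, the MA with global mutation, the (1+1) EA, and, for $k\to\infty$, simulated annealing with an arbitrary cooling schedule.

The answer is not monotone in $k$. On the classic cliff of width $m$, a second copy raises the exponent of the MA from $m+\frac12$ to $2m$, while that of the EA stays $m$. With many small cliffs, the MA can beat the EA. Adding global mutation to the MA gains no polynomial factor over the EA on one cliff, but on many cliffs it can beat all three other algorithms by a factor of $n^{1-\varepsilon}$. Cooling can give runtime $n^{1+\varepsilon}$ where the other three need a polynomial of arbitrarily high degree. Our lower bounds for global mutation rest on an entropy argument that limits how often gains in one block pay for losses in another.

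## 1 Introduction

A search heuristic can leave a local optimum by accepting a worse solution or by generating a distant one. The Metropolis algorithm (MA) does the former, and the (1+1) EA does the latter. Doerr, El Ghazi El Houssaini, Rajabi, and Witt [4] compared the two on $\mathrm{Cliff}_{d,m}$. Here one step that loses $d$ in fitness leads from the local optimum onto a slope rising to the global optimum, which is $m$ bits away. For constant $d$ and $m$, the MA needs time of order $n^{d+2}$ at its best temperature, whereas the EA needs $O(n^{\lfloor d\rfloor+2})$. They named global mutation and cooling as possible remedies and left their analysis open.

A single cliff hides a weakness of the MA. At the best temperature, the optimum has a stationary probability of only $\Theta(n^{-d-1})$. This does no harm, since the runtime ends with the first visit. When the cliff is one part of a larger problem, however, a solved part must stay solved while the others are worked on. There is also an opposite effect: in a small part, the MA is less likely to be thrown back right after stepping off the cliff.

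We therefore study sums of $k$ cliffs. We find that the first effect dominates for few cliffs and that the second can dominate for many. On many cliffs, each of the two remedies can also yield a polynomial speed-up over all other algorithms considered. All our bounds are tight up to factors $n^{o(1)}$. None of these wins over the EA occurs for the classic choice $d=m-\frac32$, so they only become visible in the two-parameter family introduced in [4].

## 2 Previous Works

Jansen and Wegener [9] determined the temperatures at which the MA solves OneMax in polynomial time. On the classic Cliff function, Paixão et al. [13] proved a runtime of $\Theta(n^m)$ for the (1+1) EA, and Lissovoi, Oliveto, and Warwicker [11] gave a lower bound for the MA. The closest work to ours is [4]. It treats $k=1$, with more precise bounds than ours and also for growing $m$.

The MA is known to beat elitist algorithms on valleys placed along a long path [12] and, by a factor of $n$, on the DLB benchmark [15]. In both cases the obstacles are met one after another. Wegener [16] showed that cooling beats every fixed temperature on spanning tree instances built from many triangles. The idea that one temperature may be unable to free some components while holding others comes from that work. Doerr, Sudholt, and Witt [7] studied how the blocks of a separable function interfere under elitist selection.

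Less is known about combining global mutation with the acceptance of worse solutions. For the MA on Cliff, [4] reports experiments. Zheng et al. [17] showed that bit-wise mutation helps a multi-objective MA. Doerr and Lutzeyer [6] proved that a move-acceptance hyper-heuristic with bit-wise mutation beats the (1+1) EA on Jump functions with at least logarithmic gap size. They also point out the lack of lower-bound methods for such combinations. Lemma 6 below provides one for the MA. It needs reversibility, so it does not cover their algorithm.

Our upper bounds use logarithmic Sobolev inequalities, a standard tool for Metropolis chains [3, 8]. The quantity $I_t$ below is the entropy production of statistical physics [14]. We are not aware of an earlier use of it in a runtime lower bound for evolutionary algorithms.

## 3 Preliminaries

### 3.1 The Four Algorithms

Each algorithm maximizes a function $f:\{0,1\}^n\to\mathbb R$ and starts uniformly at random. In each iteration it creates an offspring $y$ of the current solution $x$. It accepts $y$ if $f(y)\ge f(x)$, and otherwise with probability $\alpha^{f(y)-f(x)}$. The parameter $\alpha\in[1,\infty]$ corresponds to the temperature $1/\ln\alpha$.

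- The **MA** flips one uniformly chosen bit and keeps $\alpha$ fixed.
- The **GMA** (the MA with global mutation) keeps $\alpha$ fixed and flips each bit independently with probability $p=\chi/n$, where $\chi>0$ is any constant.
- The **(1+1) EA** is the GMA with $\alpha=\infty$.
- **Simulated annealing (SA)** is the MA with an arbitrary prescribed sequence $\alpha_0\le\alpha_1\le\cdots$.

The runtime $T$ is the number of iterations until the optimum is generated. An algorithm has *exponent* $\theta$ if the infimum of $E[T]$ over its temperatures or schedules is $n^{\theta+o(1)}$. These may be chosen with full knowledge of the instance.

### 3.2 Sums of Cliff Functions

Fix an integer $m\ge3$ and a real $d$ with $1\le d<m-1$. We split $n=ks$ bits into $k$ blocks of length $s$ and let $f$ be the sum of $\mathrm{Cliff}_{d,m}$ over the blocks.

The *level* of a block is its number of zeros. A block at level $i$ falls short of its optimal fitness by
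$$u(i)=\begin{cases}i&\text{if }i<m,\\ i-d-1&\text{if }i\ge m.\end{cases}$$
Maximizing $f$ thus means minimizing the sum $U(x)$ of these values. The unique optimum is $x^*=1^n$. A block is *trapped* if its level is at least $m$.

Throughout, we assume $s\to\infty$ and $s=n^{\sigma+o(1)}$ for a constant $\sigma\in[0,1]$. We write
$$g=u(m)=m-1-d,\qquad J=\lfloor d\rfloor+1,\qquad \varphi=d-\lfloor d\rfloor,\qquad a=\frac{1+\sigma(m-1)}{g}.$$
Then $J\le m-1$ and $ks^m=n^{ga+o(1)}$. Implicit constants may depend on all quantities declared constant, except that those in $O(\varepsilon)$ do not depend on $\varepsilon$.

### 3.3 Reversibility and Entropy

For finite $\alpha$, let $w(i)=\binom si\alpha^{-u(i)}$ and $Z=\sum_i w(i)$. The transition matrices $P$ of the MA and the GMA are reversible with respect to $\pi(x)=\alpha^{-U(x)}/Z^k$. The vector of levels is also a reversible Markov chain, with stationary distribution $\nu^{\otimes k}$, where $\nu=w/Z$. For $i\ne m-1$ and $1\le j\le m$, we have
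$$\frac{w(i+1)}{w(i)}=\frac{s-i}{(i+1)\alpha},\qquad w(m)=\Theta(s^m\alpha^{-g}),\qquad \frac{w(m)}{w(m-j)}=\Theta(s^j\alpha^{d+1-j}).\tag{1}$$
Moreover,
$$(1+1/\alpha)^s\le Z\le\min\{2^s,\ \alpha^{d+1}(1+1/\alpha)^s\}.\tag{2}$$

We often work in *continuous time*, performing the iterations at the events of a Poisson process of rate one. This leaves $E[T]$ unchanged.

For a finite irreducible chain that is reversible with respect to $\pi$, let $\mu_t$ be its law at time $t$. Let $H_t=\sum_x\mu_t(x)\ln(\mu_t(x)/\pi(x))\ge0$ and $F_t(x,y)=\mu_t(x)P(x,y)$. Differentiating gives, for $t>0$,
$$-H_t'=I_t:=\sum_{\{x,y\}:\,P(x,y)>0}\bigl(F_t(x,y)-F_t(y,x)\bigr)\ln\frac{F_t(x,y)}{F_t(y,x)}.\tag{3}$$
Every summand is non-negative.

With $\operatorname{Ent}(\psi)=E[\psi\ln\psi]-E[\psi]\ln E[\psi]$, we use four standard facts.

- *Pinsker's inequality* [2]. The total variation distance between $\mu_t$ and $\pi$ is at most $\sqrt{H_t/2}$.
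- *Tensorization* [2]. Under a product measure, $\operatorname{Ent}(\psi)$ is at most the sum, over all coordinates, of the expected entropy of $\psi$ in that coordinate with the others fixed.
- *Rothaus' lemma* [1, Lemma 5.1.4]. For all $c\in\mathbb R$, $\operatorname{Ent}(h^2)\le\operatorname{Ent}((h-c)^2)+2E[(h-c)^2]$.
- *Commute time bound* [10, Chapter 10]. In a reversible chain, the expected time from $x$ to $y$ is at most the sum of $1/(\pi(v)P(v,v'))$ over the edges $(v,v')$ of any path from $x$ to $y$.

## 4 Mathematical Runtime Analysis

### 4.1 Fixed Temperature

**Theorem 1.** *If $k$ is constant, then*
$$\theta_{\rm MA}=\min\{1+k(d+1),\ 2+dm/g\}.$$
*If $k\to\infty$, then*
$$\theta_{\rm MA}=1+\sigma+d\max\{a,1\}.$$

The temperature has three tasks. Climbing the slopes requires $\alpha\gtrsim n$. Keeping all solved blocks solved requires $\alpha\gtrsim n^a$. Crossing a cliff takes time about $ns\alpha^d$. For constant $k$, the MA may give up the second task and wait until all blocks happen to be solved at once.

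The first two lemmas show that these costs are necessary. The third shows that there are no others.

**Lemma 2.** *Let $\varepsilon>0$ be constant. The MA and the GMA have $E[T]=n^{\omega(1)}$ if $\alpha\le n^{1-\varepsilon}$, and also if $k\to\infty$ and $\alpha\le n^{a-\varepsilon}$.*

*Proof.* Let $N$ be the set of neighbors of $x^*$. From any $y\ne x^*$, the process visits $N$ before $x^*$ with probability at least $\eta=\Omega(1/(n\alpha))$. This is clear for the MA. For the GMA it follows from $P(y,z)\ge(p/\alpha)P(y,x^*)$ for $z\in N$, which holds because $U(z)=1$.

Let $G(x,y)$ be the expected number of visits to $y$ before time $T$ when starting in $x$. Reversing paths shows $\pi(x)G(x,y)=\pi(y)G(y,x)$. By symmetry, all points of $N$ have the same expected runtime $E_N$. Hence
$$\pi(N)E_N=\sum_{y\ne x^*}\pi(y)\sum_{z\in N}G(y,z)\ge\eta(1-Z^{-k}).$$
Since $\pi(N)=n/(\alpha Z^k)$, we obtain
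$$E[T]\ge(1-2^{-n})\eta E_N=\Omega\left(\frac{Z^k-1}{\alpha n^3}\right).$$

If $\alpha\le n^{1-\varepsilon}$, then $Z^k\ge2^{n^\varepsilon}$ by (2). In the other case, $kw(m)\ge n^{g\varepsilon-o(1)}$. The claim follows because $Z^k\ge(1+w(m))^k\ge(kw(m)/r)^r$ for every constant $r\in\mathbb N$ and large $n$. ∎

**Lemma 3.** *Suppose that some block has level at least $m-1$ and that, from now on, one-bit flips are used with parameters at least $\bar\alpha$. Then the expected remaining runtime is $\Omega(ns\bar\alpha^d)$.*

*Proof.* In $t$ iterations, the block moves from level $m$ to $m-1$ at most $tm/(n\bar\alpha^d)$ times in expectation. At level $m-1$ every flip in the block is accepted, so its next move leads to level $m-2$ with probability $(m-1)/s$. Hence it reaches level $m-2$ within $t$ iterations with probability at most $(1+tm/(n\bar\alpha^d))\,m/s$. ∎

**Lemma 4.** *Let $s\le\alpha\le n^{O(1)}$. Let $j=1$ for the MA and $j=J$ for the GMA, and let*
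$$\tau=\alpha^{d+1-j}(n^j+ns^j).$$
*For every constant $C$ and from every start, the level vector is within total variation distance $n^{-C}$ of stationarity after continuous time $O(\tau\log^2n)$.*

*If also $\alpha\ge\max\{n,(ks^m)^{1/g}\}$, then the process is in $x^*$ at that time with probability $\Omega(1)$. Consequently, $E[T]=O(\tau\log^2n)$ from every start.*

*Proof.* We first consider one block. By (2), $\ln(1/\nu(i))=O(i\log n)$ for $i\ge1$. Any $\psi\ge0$ satisfies $\psi(i)\le E_\nu[\psi]/\nu(i)$, and hence $\operatorname{Ent}_\nu(\psi)\le\sum_i\nu(i)\psi(i)\ln(1/\nu(i))$. Rothaus' lemma with $c=h(0)$ therefore gives, for every $h$,
$$\operatorname{Ent}_\nu(h^2)\le O(\log n)\sum_{i\ge1}i\,\nu(i)\,(h(i)-h(0))^2.$$

Give each level $l\ge1$ the successor $l^-=l-1$, except that $m^-=m-j$. One iteration moves the block from $l$ to $l^-$, changing no other block, with probability at least $r(l)$. Here $r(l)=\Omega(l/n)$ for $l\ne m$, and $r(m)=\Omega(n^{-j}\alpha^{-(d+1-j)})$.

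Following successors leads from $i$ to $0$ in at most $i$ steps. By the Cauchy–Schwarz inequality, the sum above is at most $\sum_l L(l)(h(l)-h(l^-))^2$, where $L(l)$ is the sum of $i^2\nu(i)$ over all $i$ whose path contains $l$.

Since $\alpha\ge s$, (1) gives $w(i+1)\le w(i)/(i+1)$ for $i\ne m-1$. We can thus bound $L(l)/(\nu(l)r(l))$ as follows.

- For $l>m-j$ with $l\ne m$, we have $L(l)=O(l^2\nu(l))$, so the ratio is $O(ns)$.
- For $l=m$, we have $L(l)=O(\nu(m))$, so the ratio is $O(n^j\alpha^{d+1-j})$.
- For $l\le m-j$, we have $L(l)=O(\nu(l)+\nu(m))$ and $\nu(l)\ge\nu(m-j)$. By (1), the ratio is $O(ns^j\alpha^{d+1-j})$.

Altogether,
$$\operatorname{Ent}_\nu(h^2)\le O(\tau\log n)\sum_{l\ge1}\nu(l)r(l)(h(l)-h(l^-))^2.$$

Now let $\pi$, $P$, and $\mu_t$ refer to the chain of level vectors. Tensorization yields
$$\operatorname{Ent}_\pi(h^2)\le O(\tau\log n)\sum_{\{x,y\}}\pi(x)P(x,y)(h(x)-h(y))^2.$$
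Take $h^2=\mu_t/\pi$ and use $4(\sqrt v-\sqrt{v'})^2\le(v-v')\ln(v/v')$. This gives $H_t\le O(\tau\log n)\,I_t$. By (3), $H_t$ decays exponentially at rate $\Omega(1/(\tau\log n))$. Since $H_0\le n\ln(2\alpha)$, Pinsker's inequality proves the first claim.

Under the additional assumption, $w(1)\le1/k$ and $w(m)\le1/k$. Hence $Z=1+O(1/k)$ and $\pi(x^*)=Z^{-k}=\Omega(1)$. ∎

*Proof of Theorem 1.* For every $k$, Lemma 4 with $\alpha=\max\{n,(ks^m)^{1/g}\}$ bounds the exponent by $1+\sigma+d\max\{a,1\}$. For $k\to\infty$, Lemmas 2 and 3 give the matching lower bound, because the first block is initially trapped with probability $1-o(1)$.

Now let $k$ be constant. Then $\sigma=1$ and $a=m/g$, so the upper bound just shown is $2+dm/g$.

For the other upper bound, take $\alpha=n$. Then $Z=O(n^{d+1})$ and $w(i)=\Omega(1)$ for $i\le m$. In stationarity, all levels are at most $m$ with probability $\Omega(1)$. By Lemma 4, such a state is reached in expected time $O(n^{d+2}\log^2n)$. From there, lowering the levels one at a time gives a path of constant length to the optimum. In the level chain, each of its edges has $\pi(v)P(v,v')=\Omega(1/(nZ^k))$. (For a step from $m$ to $m-1$, consider the reverse step.) The commute time bound gives a further $O(nZ^k)=O(n^{1+k(d+1)})$ iterations.

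For the lower bound, Lemma 2 lets us assume $\alpha=n^\gamma$ with $1-\varepsilon\le\gamma<\infty$, as $\alpha=\infty$ gives $E[T]=\infty$. Condition on all blocks starting trapped, which has probability $1-o(1)$. In continuous time the blocks are independent.

A trapped block reaches a level $i<m$ only via level $m$. By reversibility, it is therefore at level $i$ at any given time with probability at most $w(i)/w(m)$. Also $w(i)\le n^{\varepsilon m}$ for $i<m$. The process thus enters the set of states with all levels at most $m-2$ at rate at most
$$k\cdot\frac{w(m-1)}{w(m)}\cdot\frac mn\cdot\min\left\{1,\frac{mn^{\varepsilon m}}{w(m)}\right\}^{k-1}.$$
By (1), it follows that
$$E[T]\ge n^{2+d\gamma+(k-1)\max\{0,\,m-g\gamma\}-O(\varepsilon)}.$$
The main term of this exponent is linear in $\gamma$ up to $m/g$ and increasing afterwards. Its values at $\gamma=1$ and $\gamma=m/g$ are $1+k(d+1)$ and $2+dm/g$. Letting $\varepsilon\to0$ finishes the proof. ∎

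### 4.2 Global Mutation

**Theorem 5.** *For all $k$,*
$$\theta_{\rm GMA}=\min\bigl\{J+1,\ \varphi\max\{a,1\}+\max\{J,1+\sigma J\}\bigr\}.$$
*The (1+1) EA has exponent $J+1$ if $d\notin\mathbb N$, and $\max\{J,1+\sigma J\}$ if $d\in\mathbb N$.*

The second term of the minimum describes a move that uses both mechanisms at once. The GMA flips $J$ zeros of a block and accepts the small remaining loss $\varphi$. Jumping back requires $J$ flips inside that same block, which is unlikely when there are many blocks.

The difficulty in the lower bound is that the blocks are no longer independent: a gain anywhere can pay for a loss in the block we watch. The next lemma shows that any such help, beyond roughly what the temperature already allows, can be charged to the decrease of $H_t$. Here $H_t$ and $I_t$ refer to the chain on $\{0,1\}^n$.

**Lemma 6.** *Consider the GMA with $\alpha<\infty$ in continuous time. Let $i\ne i'$ be levels with $\ell=u(i')-u(i)\ge0$. Let $q$ be the probability that mutation takes a block from level $i$ to level $i'$, and let $q_0=(1-p)^s$. For every $R\ge2$, the expected rate at which the first block moves from $i$ to $i'$ at time $t>0$ is at most*
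$$q\left((R+1)\alpha^{-\ell}+\frac{2I_t}{q_0\ln R}\right).$$

*Proof.* Write $x=(v,z)$, where $v$ is the first block and has level $i$. Let $Q(z,z')=Q(z',z)$ be the mutation probability on the other blocks. Put $x'=(v,z')$ and $\Delta=U(x)-U(x')$. The rate in question is $q$ times
$$\sum_{v,z,z'}\mu_t(x)Q(z,z')\min\{1,\alpha^{\Delta-\ell}\}.$$
The terms with $\Delta\le0$ sum to at most $\alpha^{-\ell}$. For $\Delta>0$, consider the flows that leave the first block unchanged:
$$F=F_t(x,x')=q_0\mu_t(x)Q(z,z'),\qquad F'=F_t(x',x)=q_0\mu_t(x')Q(z',z)\alpha^{-\Delta}.$$

If $F\le RF'$, the term is at most $R\alpha^{-\ell}\mu_t(x')Q(z',z)$. These terms sum to at most $R\alpha^{-\ell}$.

If $F>RF'$, then $F\le2(F-F')$, so the term is at most
$$\frac F{q_0}\le\frac{2}{q_0\ln R}\,(F-F')\ln\frac F{F'}.$$
Each pair $\{x,x'\}$ occurs at most once. By (3), these terms sum to at most $2I_t/(q_0\ln R)$. ∎

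The proof uses nothing about the function on the other blocks. To apply the lemma, we show that little relative entropy is left by the time the first block arrives at its cliff.

**Lemma 7.** *Consider the GMA with $\sqrt n\le\alpha<\infty$, and let $t_0=n\ln(s)/(2\chi)$. With probability $1-o(1)$, the first block is trapped throughout $[0,t_0]$. Moreover, $H_{t_0}=o(n\ln\alpha)$. Both estimates are uniform in $\alpha$.*

*Proof.* With probability $1-o(1)$, at most $\frac32t_0$ iterations take place. Independently for each bit, the probability of starting as zero and not being mutated in that many iterations is $s^{-3/4+o(1)}$. Hence the first block contains at least $m$ such bits with probability $1-o(1)$.

For the second claim, note that blocks not at level $m$ contain at least $U-gk$ zeros. Flipping one of them and nothing else decreases $U$ by one. For each of them this has probability at least $c/n$, where $c>0$ is a constant. Worse offspring contribute at most $\max_{\Delta>0}\Delta\alpha^{-\Delta}\le1/\ln\alpha$ to the expected change. Thus the expectation $y(t)$ of $U$ satisfies
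$$y'\le-\frac cn(y-gk)+\frac1{\ln\alpha}.$$
It follows that $y(t_0)\le ne^{-ct_0/n}+gk+n/(c\ln\alpha)=o(n)$. Finally, $H_{t_0}\le y(t_0)\ln\alpha+k\ln Z$, and $k\ln Z\le n$ by (2). ∎

*Proof of Theorem 5.* **Lower bounds.** Fix $\varepsilon\in(0,\frac12)$ and let $n^{1-\varepsilon}\le\alpha<\infty$. Consider a move of the first block from a level $i\ge m$ to a level $i-r<m$. Call it *short* if $r\le J$ and *long* otherwise.

A long move flips at least $r_0=\max\{J+1,i-m+1\}$ of the $i\le r_0+m$ zeros. Its rate is therefore at most $2^{r_0+m}p^{r_0}=O(n^{-J-1})$.

There are $O(1)$ pairs $(i,r)$ describing short moves. Each has $q=O(n^{-r})$ and loss $\ell=\varphi+J-r$. If $\ell>0$, Lemma 6 with $R=\alpha^{\varepsilon\ell}$ and $q_0=\Omega(1)$ bounds its rate by
$$O\bigl(n^{-r}\alpha^{-(1-\varepsilon)\ell}\bigr)+O\left(\frac{I_t}{n\ln\alpha}\right).$$
For $\ell=0$ this bound is trivial. By (3) and Lemma 7, the second summand integrates to $o(1)$ over $[t_0,\infty)$. Since $\alpha^{1-\varepsilon}\ge n^{1-2\varepsilon}$, the first summand is $O(n^{-J+2\varepsilon J}\alpha^{-(1-\varepsilon)\varphi})$.

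A short move ends in $V=\{m-J,\dots,m-1\}$, which does not contain $0$. Suppose that the block is at a level $m-j\in V$. Whatever the other blocks are, it leaves $V$ downwards with probability $O(1/n)$ per iteration. It returns to level $m$ with probability $\Omega(k^{-J})$, because flipping $j$ of its ones and nothing else is always accepted. Hence each stay in $V$ ends downwards with probability $O(\min\{1,k^J/n\})$.

To reach level $0$, a trapped block needs a long move or a short move whose stay in $V$ ends downwards. By Lemma 7 and the strong Markov property,
$$\Pr[T\le t_0+t]\le o(1)+t\cdot O\left(\frac1{n^{J+1}}+\frac{n^{2\varepsilon J}}{\alpha^{(1-\varepsilon)\varphi}\max\{n^J,ns^J\}}\right).\tag{4}$$
This estimate is uniform in $\alpha$, and its left-hand side is continuous in the transition matrix. Letting $\alpha\to\infty$ and then $\varepsilon\to0$ gives both lower bounds for the EA.

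For the GMA, Lemma 2 lets us assume $\alpha\ge n^{1-\varepsilon}$. If $\sigma=1$, then (4) gives the claimed exponent $J+1$. If $\sigma<1$, then $k\to\infty$, and Lemma 2 even lets us assume $\alpha\ge n^{\max\{a,1\}-\varepsilon}$. Again (4) gives the claim.

**Upper bounds.** Lemma 4 with $\alpha=\max\{n,(ks^m)^{1/g}\}$ yields the second term of the minimum.

For $\alpha=\infty$, a block at level $m$ gains $1-\varphi$ when $J+1$ of its zeros are flipped. Any other block gains one when one of its zeros is flipped. Hence the expected decrease of $U$ is $\Omega(n^{-J-1})\cdot U$. All positive values of $U$ lie in $[\min\{1,g\},n]$, so multiplicative drift [5] gives $E[T]=O(n^{J+1}\log n)$.

It remains to treat the EA for $d\in\mathbb N$. Couple it with the GMA for $\alpha=n^C$, where $C=\max\{m/g,J+2\}$. By Lemma 4, this GMA succeeds from any start within time $O((n^J+ns^J)\log^2n)$ with probability $\Omega(1)$. Every loss is at least one, so with probability $1-o(1)$ it accepts no worse offspring in this time and agrees with the EA. Repeating such phases proves the bound. ∎

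### 4.3 Cooling

Let
$$b=\max\left\{a,\frac{ga+d}{g+d}\right\}=\max\left\{a,\ \sigma+\frac{d+1}{m-1}\right\}.$$

**Theorem 8.** *If $k\to\infty$, then $\theta_{\rm SA}=1+\sigma+db$.*

Hence cooling improves the exponent of the MA exactly when $a<1$. In that case SA can cross the cliffs first and finish climbing later. It should not do the crossing at $\alpha=n^a$, because a block left behind is very expensive after cooling. The best choice $n^b$ balances the two costs:
$$a<b<1\qquad\text{and}\qquad db=d-g(b-a).\tag{5}$$

For the lower bound, we group the blocks into $K=\lfloor k/2\rfloor$ disjoint pairs and mark one block of each pair. We condition on the sequence that records, for each iteration, which pair (if any) contains the chosen bit. The marked blocks are then independent birth–death chains. Each moves only in the iterations of its pair, and in either direction with probability at most $\frac12$.

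We now write $w_\alpha$ for $w$ and put $W_\alpha=\sum_{i<m}w_\alpha(i)$.

**Lemma 9.** *Suppose that the first $t$ iterations use parameters at most $\bar\alpha<\infty$, and let*
$$\lambda=\min_{1\le\alpha\le\bar\alpha}\frac{w_\alpha(m)}{w_\alpha(m)+W_\alpha}.$$
*At time $t$, each marked block is trapped with probability at least $\lambda$ and has level $0$ with probability at most $1/(1+s/\bar\alpha)$. Moreover, $1/\lambda-1=O(\bar\alpha^gs^{-m}+1/s)$.*

*Proof.* For $\alpha\le\bar\alpha$, define a distribution on $\{0,\dots,m\}$ by
$$\rho_\alpha(m)=\lambda,\qquad \rho_\alpha(i)=(1-\lambda)\frac{w_\alpha(i)}{W_\alpha}\quad(i<m).$$
Since $w_\alpha(i)=\binom si\alpha^{-i}$ for $i<m$, this family decreases stochastically as $\alpha$ grows.

Let $Y$ be the minimum of $m$ and the level of the block. Initially, $Y$ has the form of $\rho_1$ with at least as much weight on $m$. So it dominates $\rho_1$.

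Let $M_\alpha$ be the transition matrix of the block on $\{0,\dots,m\}$ with the move from $m$ to $m+1$ suppressed. In an iteration of the pair, the new value of $Y$ dominates a sample from $M_\alpha(Y,\cdot)$. Also, $M_\alpha$ preserves stochastic domination, because its move probabilities are at most $\frac12$.

The ratio $\rho_\alpha/w_\alpha$ is constant below $m$ and, by the choice of $\lambda$, no larger at $m$. By detailed balance, the only net flow in a step of $M_\alpha$ from $\rho_\alpha$ goes from $m-1$ to $m$. Thus $\rho_\alpha M_\alpha$ dominates $\rho_\alpha$.

As the schedule is non-decreasing, induction shows that $Y$ dominates $\rho_{\bar\alpha}$ at time $t$. This gives both probability bounds. Finally, (1) yields $W_\alpha/w_\alpha(m)=O(\alpha^gs^{-m}+1/(s\alpha^d))$. ∎

*Proof of Theorem 8.* **Lower bound.** Fix a small $\varepsilon>0$. Let $\bar\alpha=n^{b-\varepsilon}$ and $t^*=\lfloor n^{1-\varepsilon}s\bar\alpha^d\rfloor$. The value $\lambda$ of Lemma 9 satisfies
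$$1/\lambda-1\le k\,n^{g(b-a-\varepsilon)+o(1)}+O(1/s).\tag{6}$$

At least $K/2$ pairs receive at most $2t^*/K$ of the first $t^*$ iterations. Suppose that the marked block of such a pair is trapped when the parameter first exceeds $\bar\alpha$. As in Lemma 3, it then reaches level $m-2$ by time $t^*$ with probability at most
$$\delta=\frac{2t^*}{K}\cdot\frac{m^2}{s^2\bar\alpha^d}=O(n^{-\varepsilon}).$$
Together with Lemma 9, this shows for every $t\le t^*$ that
$$\Pr[\text{all levels are at most }m-2\text{ at time }t]\le(1-\lambda+\lambda\delta)^{K/2}.\tag{7}$$

*Case $a\ge1$.* Here $b=a$. If $\sigma=1$, then (6) gives $1-\lambda=n^{-\Omega(1)}$, and $K\to\infty$. If $\sigma<1$, then (6) gives $K\lambda=n^{\Omega(1)}$. Either way, the bound (7) is $n^{-\omega(1)}$. By a union bound, $T>t^*$ with probability $1-o(1)$.

*Case $a<1$.* Let $t_1\le\infty$ be the number of iterations with parameter at most $n^{1-\varepsilon}$. Applying Lemma 9 with this threshold gives
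$$\Pr[T\le\min\{t_1,t^*\}]\le(t^*+1)(1+n^\varepsilon/k)^{-K}=n^{-\omega(1)}.$$
If $t_1\ge t^*$, then again $T>t^*$ with probability $1-o(1)$.

Otherwise, by (6) and (7), some block has level at least $m-1$ at time $t_1$ with probability $\Omega(\min\{1,k\lambda\})=\Omega(n^{-g(b-a)})$. This remains true if we also require $T>t_1$. Lemma 3 now gives
$$E[T]=\Omega\bigl(n^{-g(b-a)}\cdot ns\cdot n^{(1-\varepsilon)d}\bigr).$$

Using (5) for the last bound, we have $E[T]\ge n^{1+\sigma+db-O(\varepsilon)}$ in all cases.

**Upper bound.** For $a\ge1$, a constant schedule suffices by Theorem 1. Let $a<1$ and $\alpha=n^b$, so that $s\le\alpha\le n$ for large $n$. We use the parameter $\alpha$ for continuous time $O(ns\alpha^d\log^2n)$, and the parameter $n$ from then on. The switch happens after a Poisson number of iterations that is independent of their outcomes, so some deterministic switching point is at least as good.

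After the switch, Lemma 4 bounds the expected remaining time from any state by $O(n^{d+1}s\log^2n)$. By the first part of that lemma, we may therefore assume, at an additive cost of $o(1)$, that the state at the switch has the stationary law $\pi$ for $\alpha$.

Call the run a *failure* if, within time $n\ln^3n$ from the switch, some block has level at least $m-1$ or $x^*$ is not found. Let
$$\zeta=ks^m\alpha^{-g}=n^{-g(b-a)+o(1)}.$$
By (1), some block has level at least $m-1$ at the switch with probability $O(\zeta)$.

On all other states, (2) shows that $\pi$ is at most the product measure in which each bit is zero with probability $1/(\alpha+1)$. Until a block reaches level $m-1$, the algorithm acts as on OneMax. It thus suffices to bound the failure probability of the MA with parameter $n$ on OneMax, started in this product measure.

In that process the bits are independent, and each is zero with probability at most $1/\alpha$ at all times. The expected number of moves from level $m-2$ to $m-1$ within time $n\ln^3n$ is at most
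$$k\left(\frac s\alpha\right)^{m-2}\frac{s}{n^2}\cdot n\ln^3n\le\zeta\ln^3n.$$
Moreover, after time $n\ln n$ from any state, each bit is zero with probability at most $2/n$. Each such period ends in $x^*$ with probability $\Omega(1)$, so all periods miss $x^*$ with probability $n^{-\omega(1)}$.

A failure therefore has probability $O(\zeta\log^3n)$, and
$$E[T]\le n^{o(1)}\bigl(ns\alpha^d+\zeta\,n^{d+1}s\bigr)=n^{1+\sigma+db+o(1)}$$
by (5). ∎

### 4.4 Comparison of the Four Algorithms

The table evaluates the three theorems for $m=20$ and $d=4.25$, rounded to two decimals.

| Instance | MA | SA | GMA | (1+1) EA |
|---|---|---|---|---|
| $k=1$ | 6.25 | not covered | 6 | 6 |
| $k=2$ | 7.76 | not covered | 6 | 6 |
| $k=n^{0.2}$ | 6.47 | 6.47 | **5.27** | 6 |
| $k=n^{0.5}$ | 5.75 | **4.80** | 5.25 | 6 |
| $k=n/\log n$ | 5.25 | **2.17** | 5.25 | 6 |

**Few cliffs.** For $k=1$ we recover the exponent $d+2$ of [4]. For every constant $k$, the GMA has the same exponent $\lfloor d\rfloor+2$ as the EA. In particular, for a single cliff of constant size, the MA with standard bit mutation proposed in [4] cannot gain a polynomial factor over the EA.

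The exponent of the MA grows by $d+1$ per additional cliff until $k$ reaches $(m-1)/g$. There the best parameter jumps from about $n$ to about $n^{m/g}$. For the classic cliff, the exponent is $m+\frac12$ for one copy, $2m$ for two, and $2m^2-3m+2$ for constant $k\ge2m-2$. The exponent of the EA stays $m$. Since $a\ge2$ and $\varphi=\frac12$ for this function, none of our exponents is ever below $m$.

**The MA can beat the EA.** If $a\le1$, $\varphi>0$, and $\sigma<1-\varphi$, then the MA is faster by a factor of $n^{1-\varphi-\sigma-o(1)}$.

**The GMA can beat all others.** Let $r\ge3$ be an integer, and take $d=r+1/r$, $m=r+2$, and $\sigma=0$. Then
$$\theta_{\rm GMA}=r+1+\tfrac1{r-1},\qquad \theta_{\rm EA}=r+2,\qquad \theta_{\rm MA}=\theta_{\rm SA}=r+2+\tfrac2{r-1}.$$
The advantage in the exponent approaches one as $r$ grows. It cannot be larger, since always $\theta_{\rm GMA}\ge J\ge\theta_{\rm EA}-1$.

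**The gain from cooling is unbounded.** For $\sigma=0$ and $m\ge d+2$, we have $\theta_{\rm SA}=1+d(d+1)/(m-1)$. This tends to $1$ as $m$ grows, while the other three exponents are at least $d+1$.

## 5 Conclusions

The ranking of the MA and the (1+1) EA on one cliff does not carry over to sums of cliffs. With few cliffs, the single-cliff result understates the weakness of the MA, because it never requires the MA to keep what it has found. With many small cliffs, accepting worse solutions can pay off, and both global mutation and cooling can bring further polynomial gains.

Our results concern exponents, constant $m$ and $d$, growing block length, and mutation rates of order $1/n$. We have not analyzed the combination of cooling and global mutation. Since Lemma 6 makes no assumption on the other blocks, it may also be useful for other separable problems, such as concatenated traps.
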